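# A sharp threshold for the mean-field limit of 2D stochastic spiking neurons with exponential nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine when the network of stochastic spiking neurons of Aymard, Campillo and Veltz has a mean-field limit for every compactly supported initial law. We treat the adaptive exponential neuron with firing rate $\lambda_0+\kappa e^v$, excitatory coupling without delay, and overdamped subthreshold dynamics. For $\kappa\ge1/2$, every such law gives a unique global mean-field solution, and chaos propagates. For $\kappa<1/2$ and any positive coupling, we construct a compactly supported law, made of countably many atoms, for which this fails. Although the neurons start independent and identically distributed, the population activity stays random along a sequence of network sizes tending to infinity. The model parameters used in the original numerical test of propagation of chaos, where $\kappa=1/e$, lie below the threshold.

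## 1. Introduction

A mean-field equation describes a large neural network only if the fluctuations of individual neurons average out. For neurons that fire at a fixed threshold this is delicate, since one spike can trigger a macroscopic avalanche [3]. Firing at a voltage-dependent rate removes the avalanches. For scalar neurons with linear drift, propagation of chaos was proved in [4] for compactly supported data and any locally Lipschitz rate. It was extended and quantified in [6].

Aymard, Campillo and Veltz [1] combined stochastic firing with two-dimensional neurons whose potential explodes in finite time, such as the adaptive exponential neuron [2]. They derived the mean-field equation heuristically and tested it numerically. They left open whether the network propagates chaos and converges to that equation.

The closest later work is that of Veltz [11]. It proves well-posedness of the limit equation with a positive synaptic delay, and asks about zero delay. For the rates considered here, its Assumption 14 requires $\kappa\ge2$, and the passage to the limit remains heuristic. For a scalar neuron with superlinear drift and Brownian noise, global well-posedness is proved in [8].

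We show that the answer to the questions of [1] depends on $\kappa$. Identical neurons whose flow explodes at time $\theta$ fire with a density of order $(\theta-t)^{\kappa-1}$. Take two such groups with the same $\theta$. When $\kappa<1/2$, shifting one group by $\epsilon$ reverses the firing order of a fraction $\epsilon^{2\kappa}\gg\epsilon$ of the pairs. The order matters because a reset erases the input received before it. The effects on the two neurons of a pair do not cancel if their adaptation currents differ. A chain of such collisions raises fluctuations of size $N^{-1/2}$ to order one.

The persistence of a vanishing noise is known as spontaneous stochasticity [5], and cascades through infinitely many scales produce it in other models [7]. Non-uniqueness for other McKean–Vlasov equations is also classical [9]. Our contribution is the firing-order mechanism, its exact threshold, and its control in the finite network.

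Section 2 presents the model and the results. Section 3 collects estimates on driven neurons. Section 4 treats $\kappa\ge1/2$, and Section 5 contains the construction for $\kappa<1/2$.

## 2. The stochastic model and its mean-field approximation

### 2.1. Stochastic model

Let
$$F(v)=e^v-av,\qquad \lambda(v)=\lambda_0+\kappa e^v .$$
Throughout, $I,\bar v\in\mathbb R$ and
$$\kappa,\ J,\ \bar w,\ \alpha>0,\qquad \lambda_0,\ \beta\ge0,\qquad a\ge\alpha+2\sqrt\beta. \tag{H}$$
In the notation of [1], $\alpha=1/\tau_w$ and $\beta=b/\tau_w$. The last inequality makes the linear part of the flow overdamped. It holds for both coupled networks in Table 1 of [1], and its strict form, with $\alpha=\beta=1$, is assumed in [11].

An *input* is a nondecreasing càdlàg function $B$ with $B(0)=0$. A neuron has a *label* $\xi=(v_0,w_0,E_1,E_2,\dots)$, where $(v_0,w_0)\sim\mu_0$ and the $E_k$ are independent standard exponential variables, independent of $(v_0,w_0)$. When driven by $B$, it evolves between spikes by
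$$dv=(F(v)-w+I)\,dt+dB,\qquad dw=(\beta v-\alpha w)\,dt .$$
Its $k$-th spike occurs when the integral of $\lambda(v)$ since the previous spike (since time $0$ if $k=1$) reaches $E_k$. The state then becomes $(\bar v,w+\bar w)$. We write $M(t)$ for the number of spikes in $[0,t]$.

The network of [1] consists of $N$ neurons with independent labels, all driven by
$$B^N=\frac JN\sum_{i=1}^N M_i .$$
A neuron's own kick is erased by its reset. Let $\mu^N_t$ be the empirical measure of the states at time $t$.

### 2.2. Mean-field approximation

A *mean-field solution* is a continuous input such that
$$B(t)=J\,\mathbb E M(t)=J\int_0^t\mathbb E\lambda(v(s))\,ds$$
for the neuron driven by $B$. This is the McKean–Vlasov equation of [1], with a locally integrable mean rate. We write $\mu_t$ for the law of the state.

### 2.3. Results

**Theorem 1.** *Assume (H) and $\kappa\ge1/2$, and let $\mu_0$ be compactly supported. There is a unique mean-field solution on $[0,\infty)$. In probability, $B^N\to B$ locally uniformly and $\mu^N_t\to\mu_t$ weakly for every $t$.*

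**Theorem 2.** *Assume (H) and $\kappa<1/2$, and let $T_0>0$. There exist a compactly supported, purely atomic law $\mu_0$, a time $t_*\in(0,T_0]$, numbers $p,\delta>0$ and $Z^\circ$, and a sequence of sizes $N\to\infty$ along which*
$$Z^N=\int_0^{t_*}(t_*-s)B^N(s)\,ds$$
*satisfies*
$$\mathbb P(Z^N\ge Z^\circ+\delta)\ge p,\qquad \mathbb P(Z^N\le Z^\circ-\delta)\ge p. \tag{1}$$
*Moreover:*

1. *No deterministic family $(\mu_t)$ satisfies $\mu_t^N\to\mu_t$ in probability for all $t\le t_*$.*
2. *Along that sequence, $\liminf\operatorname{Cov}(\psi_1,\psi_2)>0$, where $\psi_i=\int_0^{t_*}(t_*-s)M_i(s)\,ds$.*
3. *There are at least three mean-field solutions on $[0,t_*]$ with initial law $\mu_0$.*

**Remark.** The Hopf test of [1] has $\kappa=1$, and its convergence test has $\kappa=1/e$. Theorem 2 does not contradict the latter simulation, which starts from a Gaussian law. It shows that the observed convergence cannot extend to all compactly supported data.

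## 3. Neurons driven by an input

### 3.1. A priori bounds

Point (ii) below follows the counting idea of [6, Proposition 15] and [8, Theorem 2.2].

**Lemma 3.** *Let $\mu_0$ be compactly supported and $S>0$. Driven neurons and the network are defined for all times, and:*

(i) *$w\ge-W_-$ always, where $W_-$ depends only on the model and on lower bounds for $v_0,w_0$.*

(ii) *There is $R_0$ such that every mean-field solution is at most $R_0$ up to time $S$, and $\mathbb P(B^N(S)>R_0)\to0$. Also, $\mathbb EM_1(S)^2$ is bounded in $N$.*

(iii) *There are $V_1,W$ such that, if $t\le S$ and $B(t)\le R_0$, then $v(t)\le V_1$ or $w(t)\le W$.*

*Proof.* We first argue up to a possible explosion.

(i) By (H), the equation $\gamma^2-(a-\alpha)\gamma+\beta=0$ has a root $\gamma\ge0$. Neither inputs nor resets decrease $y=w+\gamma\min(v,\bar v)$. Its drift is at least $-(\alpha+\gamma)y+\gamma I$ when $v<\bar v$, and at least $-\alpha y+(\beta+\alpha\gamma)\bar v$ otherwise. So $y$ is bounded below, and hence so is $w$.

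It follows that $v$ cannot explode unless $\int\lambda(v)\,dt$ diverges. A spike therefore always comes first.

(ii) The drift of $v$ is bounded above on $[\bar v,\bar v+2J]$. Counting upcrossings of this interval gives
$$M(t)\le1+\frac{B(t)+Ct}{2J}+M'(t),$$
where $M'$ counts the spikes fired below $\bar v+2J$ and has bounded intensity. Averaging gives
$$B^N(t)\le2J+Ct+\frac{2J}N\sum_iM_i'(t).$$
The same bound holds with an expectation for a mean-field solution. This proves (ii) and excludes an accumulation of spikes.

(iii) Let $V_*\ge\max(\bar v,0)$ bound $v_0$, and put $V_1=V_*+R_0+1$. If $v(t)>V_1$, then $v$ has crossed $[V_*,V_1]$ since its last spike or since time $0$. The input alone cannot achieve this, so the drift was positive at some moment of the crossing. At that moment $w\le\max_{[V_*,V_1]}F+I\le W/2$, for $W$ large.

If also $w(t)>W$, there is a spike-free interval on which $w$ goes from $W/2$ to $W$ and stays between them. There $dv\ge\frac12e^v\,dt$ whenever $v\ge\log4W$. Hence
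$$W/2\le\beta\int v\,dt\le\beta(S\log4W+2),$$
which is false for $W$ large. ∎

### 3.2. Short time windows

Fix $V_1\ge\max(\bar v,0)$ and $W\ge\max(W_-,1)$. We work on a window $[0,h]$. At time $0$, each neuron is declared either *cold*, which requires $v_0\le V_1$, or *hot*, which requires $v_0\ge0$ and $|w_0|\le W$.

A hot neuron becomes cold at its first spike time $\tau$, and $\omega$ denotes its adaptation just after that spike. We set $\tau=\infty$ for neurons that start cold.

The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the model, $V_1$ and $W_-$. **They do not depend on $W$.** The length $h$ is small in terms of all these quantities, including $W$.

Let $R=J+1$ and $V_2=V_1+R+1$. While the input is at most $R$, cold neurons stay below $V_2$, because their drift is at most $C$ on $[V_1,V_2]$. We may thus replace $F,\lambda$, for cold neurons, by smooth functions $F_*,\lambda_*$ that agree with them below $V_2$, have bounded derivatives, and satisfy $0\le\lambda_*\le\bar\lambda$. Then
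$$M(h)\le\bar M:=1+\max\{k\ge0:E_2+\dots+E_{k+1}\le\bar\lambda h\}.$$
Take $J\bar\lambda h\le1/2$, so that $J\,\mathbb E\bar M<R$. Mean-field solutions then stay below $R$. The network satisfies $B^N\le R$ on the event $\frac JN\sum_i\bar M_i\le R$, whose probability tends to one. On that event the truncation has no effect.

We write
$$B=JG+K,\qquad B^N=JG^N+K^N,$$
where $G(t)=\mathbb P(\tau\le t)$ and $G^N(t)=N^{-1}\#\{i:\tau_i\le t\}$. For a mean-field solution, $K$ is $J\bar\lambda$-Lipschitz.

We compare an input $B$ with a reference input $B^\circ$, using the same labels. Reference quantities carry a circle, and $\Delta f=f-f^\circ$. Set
$$D(t)=\int_0^t|\Delta B|,\qquad \|f\|_t=\int_0^t(t-s)|f(s)|\,ds,$$
so that $\|\Delta B\|_t=\int_0^tD$.

### 3.3. The first spike

Follow the flow of a hot neuron, without reset, until its explosion time $\theta$. Define
$$q=\exp\Big(-v_0-\int_0^te^v\Big),\qquad z=v-B+\log q,\qquad Q=qe^{-\lambda_0t/\kappa}.$$
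Then $z(0)=0$ and
$$\dot q=-e^{z+B},\qquad \dot z=I-w-av,\qquad v=z+B-\log q. \tag{2}$$
The first spike is determined by $Q(\tau)=e^{-v_0-E_1/\kappa}$. In particular, given the initial state,
$$\mathbb P(\tau>t)=(e^{v_0}Q(t))^\kappa. \tag{3}$$

**Lemma 4.** *Consider a hot neuron and inputs bounded by $R$.*

(a) *On $[0,h\wedge\theta)$, $z$ and $w$ are $\frac12$-Hölder with constant $1$, and $-\dot q\asymp-\dot Q\asymp1$. Explosion occurs exactly when $q$ reaches $0$.*

(b) *For $t\le h$ before both explosion times, $|\Delta q(t)|\le CD(t)$, $\int_0^t|\Delta z|\le C\|\Delta B\|_t$, and*
$$\Delta q(t)=-\int_0^te^{z^\circ}(e^B-e^{B^\circ})+O(\|\Delta B\|_t). \tag{4}$$

(c) *There is a constant $L\le C$ with the following property. Put $T=h/(1+2LR)$. If $\tau\wedge\tau^\circ\le t\le T$, then $\tau,\tau^\circ<h$ and*
$$|\tau-\tau^\circ|\le LD(t),\qquad|\omega-\omega^\circ|\le C(W+v_0+E_1)D(t).$$

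*Proof.* (a) While $|z|\le1$ and $|w-w_0|\le1$, we have $-\dot q\in[e^{-1},e^{R+1}]$. Thus $(t-r)/e\le q(r)\le1$ for $r\le t$, and $\int_s^t|v|\le C(t-s)^{3/4}$. The increments of $z$ and $w$ are at most
$$CW(t-s)+C(t-s)^{3/4}\le(t-s)^{1/2}.$$
So the assumed bounds persist, and (a) follows from (2).

(b) The pair $(\Delta z,\Delta w)$ solves a linear system with constant coefficients, forced by $\Delta B-\Delta\log q$. Hence
$$|\Delta z(t)|+|\Delta w(t)|\le C\int_0^t\big(|\Delta B|+|\Delta\log q|\big). \tag{5}$$
Since $(t-s)|\Delta\log q(s)|\le e|\Delta q(s)|$, a further integration gives
$$\int_0^t|\Delta z|\le C\|\Delta B\|_t+C\int_0^t|\Delta q|.$$
By (2), formula (4) holds with error $O(\int_0^t|\Delta z|)$. Gronwall's lemma gives $|\Delta q|\le CD$, and the other claims follow.

(c) Suppose $\tau\le\tau^\circ$; the other case is symmetric. Since $Q(\tau)\le Q^\circ(\tau^\circ\wedge h)$,
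$$c(\tau^\circ\wedge h-\tau)\le Q^\circ(\tau)-Q^\circ(\tau^\circ\wedge h)\le|\Delta Q(\tau)|\le CD(\tau).$$
This defines $L$. As $T+LRT<h$, we get $\tau^\circ<h$.

Before a spike, $\int dt/q\le CE_1$ and $|\dot w|\le C(W+v_0+E_1)$. With (5), this bounds $\omega-\omega^\circ$. ∎

### 3.4. The subsequent spikes

Let $B^\circ\le R$ be continuous. For cold neurons we use the variable $x=v-B$, which does not jump when another neuron fires.

Start a truncated neuron at time $s$ from $(x+B^\circ(s),w)$ and drive it by $B^\circ$. Let $U(s,x,w;t)$ be its expected number of spikes in $(s,t]$, with $U=0$ for $s\ge t$.

**Lemma 5.** (a) *For $x\in[\bar v-2R,\bar v]$ and $|w|\le W+\bar w+1$, the function $U$ and its $(x,w)$-derivatives up to order two are $O((t-s)_+)$. The functions $U$ and $U_x$ are $C$-Lipschitz in $s$, and*
$$-U_{xw}\asymp(t-s)_+^2. \tag{6}$$

(b) *Under another input $B$, the expected number of spikes from $(x+B(s),w)$ is $U(s,x,w;t)+O(D(t))$, for all $x,w$.*

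(c) *In the truncated network with all neurons initially hot,*
$$K^N(t)=\frac JN\sum_iU\big(\tau_i,\bar v-B^N(\tau_i),\omega_i;t\big)+O\Big(D(t)+\frac1N\Big)+\mathcal M(t),$$
*where $\mathbb E\sup_{[0,T]}|\mathcal M|^2\le CT\,\mathbb EG^N(T)/N$.*

*Proof.* (a) Write $U=\int_s^tu(s,x,w;r)\,dr$, where $u$ is the mean rate. Let $(x_r,w_r)$ be the flow, $v_r=x_r+B^\circ(r)$, and $f_r=\lambda_*(v_r)\exp(-\int_s^r\lambda_*(v))$. Conditioning on the next spike gives
$$u(s,x,w;t)=f_t+\int_s^tf_r\,u\big(r,\bar v-B^\circ(r),w_r+\bar w;t\big)\,dr .$$
Iterating this equation shows that $u$ and its $(x,w)$-derivatives up to order two are continuous and globally bounded. It also shows that $u$ solves the backward Kolmogorov equation. On the stated box, that equation bounds $\partial_sU$ and $\partial_sU_x$ by $C(1+Wh)\le C$.

Put $\vartheta=t-s$. The variational equations give
$$\partial_xx_r=1+O(\vartheta),\qquad\partial_xw_r=O(\vartheta),\qquad\partial_wx_r=-(r-s)+O(\vartheta^2).$$
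They also show that the mixed derivatives of $x_r,w_r$ are $O(\vartheta^2)$. Therefore
$$\partial_wf_r=O(\vartheta),\qquad \partial_x\partial_wf_r=-(r-s)\lambda_*''(v_r)+O(\vartheta^2).$$
It follows that $u_w=O(\vartheta)$, and then that the mixed derivative of the integrand is $O(\vartheta)$. Thus $u_{xw}=-\vartheta\lambda_*''(v_t)+O(\vartheta^2)$. On the box, $v_t\in[\bar v-2R-1,V_2]$, where $\lambda_*''=\kappa e^v\asymp1$. This proves (6).

(b) In the variables $(x,w)$, changing the input changes the drift, the rate and the reset position by $O(|\Delta B|)$. By Dynkin's formula for $u(\cdot\,;r)$, the mean rate at time $r$ is $u+O(|\Delta B(r)|+D(r))$. Integrate in $r$.

(c) Apply the same formula pathwise to each neuron from time $\tau_i$ on. Its own kick moves the reset position by $J/N$, which gives the term $O(1/N)$.

The remaining terms are the compensated count of cold spikes and the integral over $r$ of the Dynkin martingales. All these martingales have jumps $O(1/N)$, occurring at total rate at most $\bar\lambda NG^N(T)$. Doob's inequality concludes. ∎

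## 4. Propagation of chaos above the threshold

We follow the compactness and uniqueness scheme of [10]. Fix $S$ and take $V_1,W$ from Lemma 3. Windows of one fixed length can then be started at any time before $S$, with fresh exponential clocks. For the network, this holds with probability tending to one. A neuron is declared hot if its potential exceeds $V_1$.

**Proposition 6.** *Let $\kappa>0$ be arbitrary. Suppose that, at the start of a window, the empirical measure converges in probability to a deterministic law. Every subsequence has a further subsequence along which, almost surely, $(B^N)$ is relatively compact for uniform convergence on the window. Every limit $B$ is a mean-field solution with that initial law, and $\mu_t^N\to\mu_t$ whenever $B^N\to B$.*

*Proof.* Choose the subsequence so that three properties hold almost surely:

- the empirical law of the labels converges;
- the averages of $\bar M_i$ and $\bar M_i^2$ converge to their means;
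- $K^N$ is uniformly within $o(1)$ of its compensator, which is $J\bar\lambda$-Lipschitz.

Fix such an outcome. By Helly's theorem we may assume $B^N\to B$ in $L^1$.

A hot trajectory stays bounded until slightly after its first spike time, and $\lambda>0$. Continuous dependence for the equation in $(x,w)$ therefore makes $\tau\wedge h$ continuous in the label and in $B\in L^1$. By (3), $\tau$ has no atoms in $[0,h]$. So $G^N$, and hence $B^N$, is asymptotically equicontinuous. Thus $B$ is continuous and the convergence is uniform.

By induction, all spike times and post-spike states are continuous in the label and the input at this $B$. The same holds for $M(t)$ and for the state at time $t$, except on the null set of labels that spike exactly at $t$. The bound $M\le\bar M$ gives uniform integrability. We may therefore pass to the limit in $B^N=\frac JN\sum_iM_i$ and in $\mu^N_t$. ∎

**Proposition 7.** *If $\kappa\ge1/2$, two mean-field solutions with the same compactly supported initial law agree on their common interval.*

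*Proof.* Suppose they agree up to a time $t_1$ before the end of that interval. The mean rate is finite at time $0$ and at almost every time. We can thus start a window at or just before $t_1$ with $\mathbb Ee^{v_0}<\infty$. It suffices to show that $B=B^\circ$ on $[0,T]$ in that window. Here $C'$ may depend on $W$ and $\mathbb Ee^{v_0}$.

By Lemma 5(b),
$$\Delta K(t)=J\,\mathbb E\big[U(\tau,\bar v-B(\tau),\omega;t)-U(\tau^\circ,\bar v-B^\circ(\tau^\circ),\omega^\circ;t)\big]+O(D(t)).$$
If exactly one of $\tau,\tau^\circ$ is at most $t$, the bracket is $O(D(t))$. If both are, Lemmas 4(c) and 5(a) bound it by
$$C(W+v_0+E_1)D(t)+Ch\sup_{[0,t]}|\Delta K|+Ch\,|G(\tau)-G^\circ(\tau^\circ)| .$$
The last difference is at most the probability that an independent neuron fires before this one under one input and after it under the other. This forces their reference spike times $\tau^\circ,\tilde\tau^\circ$ to lie within $2LD(t)$ of each other. Absorbing the middle term, we get
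$$\sup_{[0,t]}|\Delta K|\le C'D(t)+C\,\mathbb P\big(|\tau^\circ-\tilde\tau^\circ|\le2LD(t);\ \tau^\circ,\tilde\tau^\circ<h\big).$$

Since $\kappa\ge1/2$, formula (3) bounds the conditional density of $\tau^\circ$ by $Ce^{v_0/2}(\theta^\circ\wedge h-s)^{-1/2}$. Cut $[0,h]$ into intervals of length $\epsilon\le1/2$, and let $p_k$ be their probabilities under the law of $\tau^\circ$. By Jensen's inequality over the initial state,
$$\mathbb P\big(|\tau^\circ-\tilde\tau^\circ|\le\epsilon;\ \tau^\circ,\tilde\tau^\circ<h\big)\le3\sum_kp_k^2\le C'\epsilon\log(1/\epsilon).$$
Lemma 4(c) also gives
$$\int_0^t|\Delta G|\le\mathbb E|\tau\wedge t-\tau^\circ\wedge t|\le L\int_0^tD\,d(G+G^\circ).$$
Combining these bounds,
$$D(t)\le C'\int_0^tD\log(1/D)\;d(s+G+G^\circ).$$
The integrator is continuous, so Osgood's lemma gives $D=0$. ∎

*Proof of Theorem 1.* Apply Proposition 6 on consecutive windows. Each limit extends the solution already constructed, and Proposition 7 shows that there is only one extension. This gives existence, uniqueness and convergence in probability up to time $S$, which is arbitrary. ∎

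## 5. Failure of the mean-field limit below the threshold

Let $\kappa<1/2$. All neurons will start hot, with $v_0,w_0\ge0$, and we take $V_1=\max(\bar v,0)$. By Lemma 3(i), the constants $c,C$ now depend only on the model.

We choose, in this order, $\epsilon_0\le1/4$ small, $W$ large, $\epsilon_1$ small, $T\asymp h$ small, and an integer $n_0$ large. Primed constants $c',C'$ and $O'(\cdot)$ may depend on $W$ and $T$, but not on $n_0$, $n$ or $N$. Put
$$t_n=\tfrac T2(1+2^{-n}),\qquad m_n=e^{-n^4},\qquad r_n=(m_nm_{n+1})^{1/(1-2\kappa)} .$$
We require in particular that $T\le T_0$, that $T(W+\log(1/T))\le1$, and that $\sum_{n\ge n_0}2^n\sqrt{m_n}\le T$.

### 5.1. The initial law

**Lemma 8.** *There are potentials $v_n^\pm=\log(1/T)+O(1)$ such that*
$$\mu_0=\Big(1-2\sum_{n\ge n_0}m_n\Big)\delta_{(0,0)}+\sum_{n\ge n_0}m_n\big(\delta_{(v_n^+,W)}+\delta_{(v_n^-,0)}\big)$$
*has a mean-field solution $B^\circ$ on $[0,h]$ under which the flows from $(v_n^+,W)$ and $(v_n^-,0)$ both explode at time $t_n$. This solution is $\kappa$-Hölder with constant $C'$.*

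*Proof.* Consider pairs $(B,(q_n^\pm))$, where $B\le R$ is an input with $\kappa$-Hölder constant at most $C'$, and $q_n^\pm\in[t_n/e,e^{R+1}t_n]$. They form a compact convex set for the product topology.

Set $v_n^\pm=-\log q_n^\pm$, and map the pair to
$$\Big(J\,\mathbb EM,\ \Big(\int_0^{t_n}e^{z_n^\pm+B}\Big)_{n,\pm}\Big).$$
Here $z_n^\pm$ is the function $z$ of the corresponding flow, kept constant after its explosion.

By Lemma 4(a), formula (3) and the bound on cold rates, this map preserves the set for a suitable $C'$. Its first component is continuous as in Proposition 6. The other components are continuous by continuous dependence before explosion and the uniform Hölder bound on $z$.

The Schauder–Tychonoff theorem gives a fixed point. At that point, (2) says that $q$ vanishes exactly at $t_n$. ∎

A *cluster* is the set of neurons starting from one atom. There is the background cluster $\mathcal C_0$, and there are two clusters $\mathcal C_n^\pm$ at each *level* $n$. By (3), the density of $\tau^\circ$ is
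$$\asymp1\ \text{ on }[0,h]\text{ for }\mathcal C_0,\qquad \asymp T^{-\kappa}(t_n-s)^{\kappa-1}\ \text{ on }[0,t_n)\text{ for }\mathcal C_n^\pm. \tag{7}$$

### 5.2. Finite-size fluctuations

From now on $B=B^N$. For a cluster $\mathcal C$, define
$$\hat G_{\mathcal C}(t)=N^{-1}\#\{i\in\mathcal C:\tau_i^\circ\le t\},\qquad G_{\mathcal C}=\mathbb E\hat G_{\mathcal C},\qquad\eta_{\mathcal C}=\sup_{[0,h]}|\hat G_{\mathcal C}-G_{\mathcal C}| .$$
Let $\hat G=\sum_{\mathcal C}\hat G_{\mathcal C}$ and $\eta=\sum_{\mathcal C}\eta_{\mathcal C}$. We separate the dominant fluctuation $\Xi$ from a remainder $\zeta$:
$$\Xi=J(\hat G_{\mathcal C_0}-G_{\mathcal C_0}),\qquad \zeta=\sup_{[0,T]}|\mathcal M|+T\eta+(\eta-\eta_{\mathcal C_0})+\frac1N .$$

Let $\Omega_N$ be the event
$$\frac JN\sum_i\bar M_i\le R,\qquad \frac1N\sum_i(\bar M_i^2+E_{i,1}^2)\le C,\qquad\eta\le T .$$
Doob's inequality for the martingale $(\hat G_{\mathcal C}-G_{\mathcal C})/(1-G_{\mathcal C})$ gives $\mathbb E\eta_{\mathcal C}\le C\sqrt{G_{\mathcal C}(h)/N}$. With the law of large numbers, this shows $\mathbb P(\Omega_N)\to1$.

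On $\Omega_N$, Lemma 4(c) gives $G^N(T)\le\hat G(h)\le CT$. By Lemma 5(c), for large $N$,
$$\mathbb E\zeta\le CT/\sqrt N. \tag{8}$$

We will also count pairs. Let $\mathcal C\ne\mathcal C'$, and let $\Sigma\subset[0,h]^2$ be a set whose horizontal and vertical sections are intervals. Replacing one empirical measure at a time gives
$$N^{-2}\#\{(i,j)\in\mathcal C\times\mathcal C':(\tau_i^\circ,\tau_j^\circ)\in\Sigma\}=\int_\Sigma dG_{\mathcal C}\,dG_{\mathcal C'}+O(\eta_{\mathcal C}+\eta_{\mathcal C'}). \tag{9}$$

### 5.3. Effect of the firing order

Call $(i,j)$ an *inversion* if $\tau_i^\circ<\tau_j^\circ$ and $\tau_j<\tau_i$. Let $\mathcal I_n$ be the set of inversions with one neuron in each cluster of level $n$.

**Proposition 9.** *On $\Omega_N$ there are weights $\gamma_{ij}(t)\asymp1$ such that, with*
$$X(t)=\frac1{N^2}\sum_{n:\,t_n<t}\ \sum_{(i,j)\in\mathcal I_n}\gamma_{ij}(t)\,(t-\tau_j^\circ)^2\,(\omega_i^\circ-\omega_j^\circ)$$
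*and $X^*(t)=\sup_{[0,t]}|X|$, we have for $t\le T$*
$$\Delta K(t)=X(t)+O\big(D(t)+TX^*(t)+\zeta\big), \tag{10}$$
$$D(t)\le C\int_0^t(|\Xi|+X^*)+CT\zeta, \tag{11}$$
$$\|\Delta B-\Xi-X\|_t\le CT\big(\|\Xi\|_t+\|X^*\|_t+T\zeta\big). \tag{12}$$

*Proof.* The idea is to express $K^N$ through the firing ranks, and then to sort one ranking into the other. Write $D=D(t)$.

*Ranks.* Let $N\rho_i$ and $N\rho_i^\circ$ be the ranks of $\tau_i$ and $\tau_i^\circ$. Neurons that have not fired by time $h$ come last, in index order. For the others, $\rho_i=G^N(\tau_i)$ and $\rho_i^\circ=\hat G(\tau_i^\circ)$. Define
$$\phi_i(\rho)=U\big(\tau_i^\circ,\ \bar v-K^\circ(\tau_i^\circ)-J\rho,\ \omega_i^\circ;\ t\big).$$
Lemmas 4(c) and 5, with $T(W+\log(1/T))\le1$, give
$$K^N(t)=\frac JN\sum_i\phi_i(\rho_i)+O\Big(D+T\sup_{[0,t]}|\Delta K|+\zeta\Big).$$

Replacing $\rho_i^\circ$ by $G^\circ(\tau_i^\circ)$ changes $\phi_i(\rho_i^\circ)$ by $O(T\eta)$. Within a cluster, the result is a fixed function of $\tau_i^\circ$ whose supremum and total variation are $O(T)$. Integration by parts against $\hat G_{\mathcal C}-G_{\mathcal C}$ gives
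$$K^\circ(t)=\frac JN\sum_i\phi_i(\rho_i^\circ)+O(T\eta).$$

*Sorting.* Pass from the reference ranking to the network ranking by adjacent transpositions, swapping each discordant pair exactly once. Suppose $i$ precedes $j$ in the reference ranking. Their swap changes $\sum_k\phi_k$ by
$$\int_\rho^{\rho+1/N}(\phi_i'-\phi_j')$$
for some $\rho$. There are three cases.

- If $\tau_i^\circ\ge t$, the integrand vanishes.
- If $\tau_i^\circ<t<\tau_j^\circ$, then $\tau_i\ge\tau_j\ge t-LD$. So $t-\tau_i^\circ\le2LD$, and the integrand is $O(D)$.
- If $\tau_j^\circ\le t$, the pair is an inversion and $\tau_j^\circ-\tau_i^\circ\le2LD$. By Lemma 5(a),
$$J(\phi_i'-\phi_j')=\gamma\,(t-\tau_j^\circ)^2(\omega_i^\circ-\omega_j^\circ)+O(D),\qquad\gamma\asymp1 .$$

There are at most $N^2$ swaps, so the errors contribute $O(D)$ to $\Delta K(t)$.

*Inversions absent from $X$.* Neurons of one cluster share their trajectory before firing, so they are never inverted. Consider any other inversion with $\tau_j^\circ\le t$ that is absent from $X(t)$.

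Let $\mathcal C$ be the cluster, among its two, that explodes last. The background counts as last, and ties are broken arbitrarily. Let $s$ be the reference spike time of the neuron outside $\mathcal C$. If $\mathcal C$ has level $k$, then
$$t_k-s\ge2^{-k-2}(t-s),$$
because either $s\le t_{k+1}$ or $t\le t_k$.

By (7), that neuron has at most $N(2\eta_{\mathcal C}+CD)$ possible partners in the background. It has at most $N(2\eta_{\mathcal C}+Cm_kD/(t_k-s))$ in a cluster of level $k$. Each such inversion has weight at most $CW(t-s)^2$. Their total contribution is therefore at most
$$CWT^2(\eta+D)+CWTD\sum_{k\ge n_0}2^km_k\le CT(\eta+D).$$
Absorbing the term $T\sup|\Delta K|$ now gives (10).

*First spikes.* By (10),
$$\Delta B-\Xi-X=J(G^N-\hat G)+O(D+TX^*+\zeta).$$
Lemma 4(c) gives $\int_0^t|G^N-\hat G|\le LD\,\hat G(h)\le CTD$. Hence
$$\int_0^t|\Delta B-\Xi-X|\le CT\Big(D+\int_0^tX^*+\zeta\Big).$$
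For small $T$ this implies (11). Substituting (11) and integrating in $t$ gives (12). ∎

Let $Y_n=N^{-2}\#\mathcal I_n$. For $n\ge n_0-1$, we measure the perturbation present before time $t_n$ by
$$A_n=\eta+\zeta+\sum_{k>n}Y_k .$$
Proposition 9 gives
$$X^*(t_n)\le CTA_n,\qquad D(t_n)\le A_n,\qquad\sup_{[0,t_n]}|\Delta K|\le CA_n. \tag{13}$$

Pairs in $\mathcal I_n$ have reference times within $2LA_n$ of each other. Since $\kappa<1/2$,
$$\int_0^\infty x^{\kappa-1}\min(\epsilon^\kappa,\epsilon x^{\kappa-1})\,dx\le C\epsilon^{2\kappa}.$$
Thus (7) and (9) give
$$Y_n\le C'm_n^2A_n^{2\kappa}+C(\eta_{\mathcal C_n^+}+\eta_{\mathcal C_n^-}). \tag{14}$$

### 5.4. Amplification by one collision

For $\sigma=\pm1$, let $H_n(\sigma)$ be the property
$$A_n\le r_n,\qquad\|\Delta B\|_{t_n}\ge20^{-n}A_n,\qquad\|(\sigma\Delta B)^-\|_{t_n}\le\epsilon_0\|\Delta B\|_{t_n}.$$
Here $f^-$ is the negative part of $f$. The last condition says that the perturbation has mostly the sign $\sigma$.

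**Proposition 10.** *On $\Omega_N$, for $n\ge n_0$, $H_n(\sigma)$ implies $H_{n-1}(-\sigma)$ and $A_{n-1}\ge m_n^3A_n^{2\kappa}$.*

*Proof.* Put $\ell=e^{-n^2}$. By (14) and the definition of $r_n$,
$$A_{n-1}=A_n+Y_n\le C'm_n^2r_{n-1}^{2\kappa}=C'\frac{m_n}{m_{n-1}}\,r_{n-1}\le r_{n-1}.$$
This is the first part of $H_{n-1}(-\sigma)$. It also shows that $D(t_{n-1})$ and $LA_n$ are at most $\ell^2$.

*Step 1: shift of a spike.* Call a neuron of level $n$ *late* if $\tau^\circ\ge t_n-\ell$. For such a neuron let $s=\tau\wedge\tau^\circ$ and $s'=\tau\vee\tau^\circ$. Both lie in $[t_n-2\ell,t_n+\ell]$.

On that interval both inputs equal $B^\circ(t_n)+O'(\ell^\kappa)$. Indeed $B^\circ$ is Hölder, $B^N$ is monotone, and $D(t_{n-1})\le\ell^2$.

By Lemma 4(a,b),
$$|\Delta z(s)|\le2\ell^{1/2}+\ell^{-1}\int_{s-\ell}^s|\Delta z|\le C\ell^{1/2}.$$
So the trajectory that fires at $s'$ satisfies $q=O(\ell)$ and $z=z^\circ(t_n)+O(\ell^{1/2})$ on $[s,s']$.

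Since $Q(\tau)=Q^\circ(\tau^\circ)$, the number $\Delta Q(s)$ equals $\tau-\tau^\circ$ times the average of $-\dot Q$ over $[s,s']$ along that trajectory. As $|\Delta q(s)|\le CA_n$, we obtain
$$\tau-\tau^\circ=e^{-z^\circ(t_n)-B^\circ(t_n)}\Delta q(s)+O'(\ell^\kappa A_n).$$

We may extend the integral in (4) from $s$ to $t_n$ at the same cost. To see this, write
$$\Delta B=\Delta K+J(\hat G-G^\circ)+J(G^N-\hat G).$$
On $[t_n-2\ell,t_n]$ the first two terms are $O(A_n)$. The integral of $|G^N-\hat G|$ there is at most $LA_n$ times the fraction of reference spikes in $[t_n-3\ell,t_n+\ell]$. That fraction is at most $C'\ell^\kappa+2\eta$. Therefore
$$\tau-\tau^\circ=-e^{-B^\circ(t_n)}\int_0^{t_n}e^{z^\circ(r)-z^\circ(t_n)}\big(e^{B^N}-e^{B^\circ}\big)\,dr+O(\|\Delta B\|_{t_n})+O'(\ell^\kappa A_n). \tag{15}$$

*Step 2: relative shift of the two clusters.* Denote their reference flows by the superscripts $\pm$. Both have $q\asymp t_n-r$, so $v^+-v^-=O(1)$ by (2). Hence
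$$\dot z^--\dot z^+=w^+-w^-+a(v^+-v^-)=W+O(1).$$
For late $i\in\mathcal C_n^+$ and $j\in\mathcal C_n^-$, formula (15) thus gives
$$(\tau_j-\tau_j^\circ)-(\tau_i-\tau_i^\circ)=\int_0^{t_n}k(r)\Delta B(r)\,dr+O(\|\Delta B\|_{t_n})+O'(\ell^\kappa A_n),$$
with $k(r)\asymp W(t_n-r)$.

For $\epsilon_0$ small, $H_n(\sigma)$ makes $\sigma$ times this integral at least $cW\|\Delta B\|_{t_n}$. Taking $W$ large dominates the first error, and taking $n_0$ large dominates the second. Therefore
$$\sigma\big[(\tau_j-\tau_j^\circ)-(\tau_i-\tau_i^\circ)\big]\ge d:=20^{-n}A_n. \tag{16}$$

*Step 3: counting inversions.* By (16), in every inversion of $\mathcal I_n$ between two late neurons, the one with the earlier reference time lies in $\mathcal C_n^{-\sigma}$. The adaptation difference in the corresponding term of $X$ is therefore $-\sigma W+O(1)$.

Conversely, take a neuron of $\mathcal C_n^{-\sigma}$ with reference time in $(t_n-d,t_n-d/2)$, and one of $\mathcal C_n^{\sigma}$ with reference time in $(t_n-d/2,t_n)$. By (16) they form an inversion. Hence (7) and (9) give
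$$Y_n\ge c'm_n^2d^{2\kappa}-C\eta .$$
Since $A_n\le r_n$, we have $m_n^2A_n^{2\kappa}\ge(m_n/m_{n+1})A_n\ge e^{4n^3}A_n$. For $n_0$ large it follows that
$$Y_n\ge\max\big(m_n^3A_n^{2\kappa},\ \ell^{-2}A_n\big).$$
This proves the lower bound on $A_{n-1}$, and also $A_{n-1}\le2Y_n$.

By (7), at most $CN^2A_n/\ell\le CN^2\ell Y_n$ inversions of $\mathcal I_n$ involve a neuron that is not late.

*Step 4: the new perturbation.* On $[0,t_{n-1}]$, the levels $k>n$ contribute $O(A_n)$ to $X$. By Step 3,
$$X=-\sigma g+O(\ell Y_n),\qquad g(t)\asymp WY_n(t-t_n)_+^2 .$$
In particular $X^*\le Cg+C\ell Y_n$. The terms $\Xi$ and $\zeta$ are also $O(\ell Y_n)$, while $\|g\|_{t_{n-1}}\ge c'16^{-n}Y_n$. By (12),
$$\|\Delta B+\sigma g\|_{t_{n-1}}\le CT\|g\|_{t_{n-1}}+C\ell Y_n\le\tfrac{\epsilon_0}2\|g\|_{t_{n-1}}$$
for $T$ small and $n_0$ large. Since $g\ge0$ and $A_{n-1}\le2Y_n$, the other two parts of $H_{n-1}(-\sigma)$ follow. ∎

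### 5.5. Starting the cascade

**Lemma 11.** *There is $p>0$ such that, for each $\sigma=\pm1$, all large $n$ and $N=\lceil r_n^{-2}\rceil$, we have $\mathbb P(\Omega_N\cap H_n(\sigma))\ge p$.*

*Proof.* Put $\nu=\sqrt{T/N}$ and $g=J\nu G_{\mathcal C_0}/T$. By (7), $g(t)\asymp\nu t/T$ and $\|g\|_{t_n}\asymp T^2\nu$.

By Donsker's theorem, $\Xi/(J\nu)$ converges in law to
$$T^{-1/2}\mathsf W(G_{\mathcal C_0})-T^{-1/2}G_{\mathcal C_0}\mathsf W(1),$$
where $\mathsf W$ is a Brownian motion. The second term is $O(\sqrt T)|\mathsf W(1)|$. By Brownian scaling, the probability that
$$|T^{-1/2}\mathsf W(Ty)-\sigma y|<\epsilon_1/(2J)\quad\text{for all }y\in[0,C]$$
is a number $3p>0$ independent of $T$ and $\sigma$.

By (8), $\mathbb P(\zeta>\epsilon_1\nu)\le C\sqrt T/\epsilon_1$. So for $T$ small and $n$ large, with probability at least $p$, the event $\Omega_N$ holds together with
$$\sup_{[0,h]}|\Xi-\sigma g|\le\epsilon_1\nu,\qquad\zeta\le\epsilon_1\nu .$$
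On this event $\eta\asymp\nu$. Summing (14) over the levels $k>n$ gives
$$A_n\le C\nu+C'm_{n+1}^2A_n^{2\kappa}.$$
Since $A_n\ge c\nu\ge c'r_n$, the last term is at most $C'(m_{n+1}/m_n)A_n$ and can be absorbed. Thus $A_n\le C\nu\le r_n$.

Now (12) and (13) give
$$\|\Delta B-\sigma g\|_{t_n}\le CT^2(\epsilon_1+T)\nu\le\tfrac{\epsilon_0}2\|g\|_{t_n}.$$
This implies $H_n(\sigma)$ for large $n$. ∎

*Proof of Theorem 2.* Take $t_*=t_{n_0-1}$, $N=\lceil r_n^{-2}\rceil$ with $n$ large, and $Z^\circ=\int_0^{t_*}(t_*-s)B^\circ(s)\,ds$.

On the event of Lemma 11, apply Proposition 10 at the levels $n,n-1,\dots,n_0$. We obtain $H_{n_0-1}(\sigma')$ with $\sigma'=(-1)^{n-n_0+1}\sigma$, and
$$\log A_{n_0-1}\ge(2\kappa)^{n-n_0+1}\log A_n-3\sum_{k\ge n_0}(2\kappa)^{k-n_0}k^4 .$$
Here $A_n\ge1/N$, $\log N=O(n^4)$ and $2\kappa<1$. So the right-hand side is bounded below independently of $n$. Hence
$$\sigma'(Z^N-Z^\circ)\ge(1-2\epsilon_0)\,20^{-n_0}A_{n_0-1}\ge\delta$$
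for some $\delta>0$ independent of $n$. Both signs are available, which proves (1).

For point 1, sum the equations for the $w_i$:
$$\frac{\bar w}JB^N(t)=\langle\mu_t^N-\mu_0^N,w\rangle-\int_0^t\langle\mu_s^N,\beta v-\alpha w\rangle\,ds .$$
On $\Omega_N$ we have $|v_i|+|w_i|\le C'(\bar M_i+E_{i,1})$. This follows from (2) before the first spike, and from Gronwall's lemma afterwards. So the second moments of $\mu_t^N$ are uniformly bounded on $\Omega_N$. Deterministic limits for all the $\mu_t^N$ would then force $Z^N$ to converge in probability to a constant, contradicting (1).

For point 2, (1) gives $\operatorname{Var}Z^N\ge p\delta^2$. By exchangeability and Lemma 3(ii),
$$\operatorname{Var}Z^N=J^2\operatorname{Cov}(\psi_1,\psi_2)+O(1/N).$$

For point 3, take the subsequence of Proposition 6. Each event in (1) occurs infinitely often along it with probability at least $p$. This yields one mean-field solution whose weighted integral is at least $Z^\circ+\delta$, and one whose weighted integral is at most $Z^\circ-\delta$. The third solution is $B^\circ$. ∎

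## 6. Conclusion

For the adaptive exponential network under (H), the mean-field limit proposed in [1] holds for all compactly supported initial laws if and only if $\kappa\ge1/2$. Below this value, weakening the coupling or shortening the time horizon does not restore it, although the bad initial law depends on both. The construction uses the adaptation variable twice: to shift one cluster relative to the other, and to turn a change of firing order into a change of activity.

Several questions remain. The example is atomic and finely tuned, and we do not know whether a smooth initial density can behave in the same way. Theorem 1 gives no rate of convergence. The quadratic and quartic neurons of [1], and the oscillatory regime excluded by (H), are not treated here.
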